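# Triangle Inequalities Improve the Worst Case of the Semidefinite Max-Cut Relaxation by Less Than Any Power of 1/log n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bound for the max-cut problem obtained by intersecting the elliptope with the metric polytope. For every large n, we construct a graph on n nodes with nonnegative weights whose maximum cut is at most α + exp(−(log n)^{c/a(n)}) times this bound. Here α = 0.878… is the Goemans–Williamson constant, c > 0 is an absolute constant, and a(n) is an inverse Ackermann function. Hence the worst case gain from the triangle inequalities is smaller than any power of 1/log n, in contrast with the vertex cover problem. The estimate remains true after adding all valid inequalities on at most (log n)^{c/a(n)} nodes. The proof rests on a version of Borell's inequality, with exponentially small error, on a quotient of a code of Reed–Muller type.

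**AMS subject classifications.** 90C27, 90C22, 68W25

**Key words.** max-cut problem, semidefinite relaxations, triangle inequalities, noise stability

## 1 Introduction

We consider the max-cut problem with nonnegative weights and its two standard relaxations, the metric polytope and the elliptope. Laurent, Poljak and Rendl [LPR97] advocated optimizing over their intersection, and showed that a section of the same body relaxes the stable set and vertex cover problems. They asked how large the error can be, and conjectured that the maximum cut is always at least 24/25 of the resulting bound. For the elliptope alone, the guarantee is α = 0.878… [GW95].

The conjecture was disproved by Feige and Schechtman [FS02]. Khot and Vishnoi [KV15] then showed that the worst ratio tends to α as the number n of nodes grows. This was extended to stronger relaxations in [KS09, RS09], and smaller instances were obtained from Reed–Muller codes in [BGHMRS15].

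It remains to find out how much is gained over α on graphs of a given size. For vertex cover the worst ratio tends to 2, but Karakostas [Kar09] showed that the triangle inequalities gain Ω(1/√log n). For max-cut, gains are known in terms of the maximum degree [HK23, B+26] and of the rank of the solution [CGL26]. We show that no analogue of Karakostas's theorem holds, with any power of log n.

Let α + ε_k(n) be the worst ratio on n nodes when the elliptope is strengthened by all valid inequalities on at most k nodes (see (2.2)). The relaxation of [LPR97] is the case k = 3. Let a(n) be the inverse Ackermann function defined in (2.3).

**Theorem 1.1** *There is a constant c > 0 such that, for all sufficiently large n and for ℓ := (log n)^{c/a(n)},*

ε_k(n) ≤ e^{−ℓ} *for all* 3 ≤ k ≤ ℓ.

Thus the number of nodes needed to come within ε of α is at most slightly more than quasi-polynomial in 1/ε. Table 1 compares the two problems.

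| | max-cut | vertex cover |
|---|---|---|
| limit of the worst ratio | α | 2 |
| gain at least | n^{−2−o(1)} [HK23] | Ω(1/√log n) [Kar09] |
| gain at most | exp(−(log n)^{c/a(n)}) (Theorem 1.1) | O(√(log log n / log n)) [HMM08] |

*Table 1: Semidefinite relaxations with triangle inequalities on n nodes*

To our knowledge, no published construction has an error below every power of 1/log n. Reductions from unique games meet an obstacle at this scale. A unique game of size n whose relaxation has value 1 − η has a labelling of value 1 − O(η log n) [CMM06]. So a gap instance has η = Ω(1/log n), and η enters the error term of the reduction.

We therefore build the graph directly. We keep the Reed–Muller noise of [BGHMRS15], and the idea of removing the good cuts by passing to a quotient [KV15, KN06]. The new points are these.

- The coordinates of our feasible solution are exact eigenfunctions of the quotient, and the local inequalities cost only an exponentially small amount.
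- These eigenfunctions satisfy a central limit theorem with exponentially small error.
- The invariance principle serves only to place a large cut near a halfspace. A second order argument then bounds its weight.

Section 2 contains the definitions and the quoted results. The graphs and the feasible matrices are described in Section 3. Their connection with Gaussian space is established in Section 4, and their cuts are estimated in Section 5.

## 2 Relaxations and tools

### 2.1 Convex sets and worst case ratios

The cut polytope is CUT_{n×n} := Conv(xx^t | x ∈ {−1,1}^n). The elliptope ℰ_{n×n} consists of the positive semidefinite matrices with unit diagonal. For k ≤ n, set

(2.1) LOC^k_{n×n} := {X | every k × k principal submatrix of X lies in CUT_{k×k}}.

For k = 3 this is the metric polytope. Given a graph G with weights w ≥ 0, let mc(G,w) and φ_k(G,w) denote the maximum of ∑_{i<j} w_{ij}(1 − X_{ij})/2 over CUT_{n×n} and over ℰ_{n×n} ∩ LOC^k_{n×n}, respectively. Set

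(2.2) ε_k(n) := inf mc(G,w)/φ_k(G,w) − α,

where the infimum is over graphs on n nodes with w ≥ 0, w ≠ 0. Write

B(ρ) := (2/π) arcsin ρ.

Then α is the minimum of (1 + B(ρ))/(1 + ρ) on [0,1]. It is attained at a point ρ_* with 0.689 < ρ_* < 0.69.

Using superscripts for iteration, define

(2.3) A_0(k) := k + 1, A_{d+1}(k) := k + A_d^{(k+1)}(0), a(n) := min{d | A_d(2) ≥ n}.

Thus A_1 is linear, A_2 is exponential, A_3 grows like a tower, and A_{d+1}(2) = 2 + A_d(d+2). In particular, a(n) tends to infinity and a(n) = O(log* n).

### 2.2 Polynomials over 𝔽₂

Let RM(r) be the space of polynomials of degree at most r on 𝔽₂^m. We identify words with subsets of 𝔽₂^m. For r < m, the dual code RM(r)^⊥ = RM(m−r−1) has minimum weight 2^{r+1}. Hence, if P is uniform in RM(r), any 2^{r+1} − 1 coordinates of (−1)^P are independent uniform signs.

**Theorem 2.4** [BKSSZ10] *There is an absolute constant c₀ > 0 with the following property. If 1 ≤ r < m and M ⊆ 𝔽₂^m is at Hamming distance j from RM(r)^⊥, then a random affine subspace of codimension r meets M in an odd number of points with probability at least c₀ min(j2^{−r}, 1).*

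The *bias* of P is the average of (−1)^P. Fix d, and for P of degree at most d set

∂P(h_1,…,h_d) := ∑_{I ⊆ {1,…,d}} P(∑_{i∈I} h_i).

This is a d-linear form which depends only on the part of P of degree d. For such P, and for d-linear forms F and F′, we have

(2.5) |bias P|^{2^d} ≤ bias ∂P, bias(F + F′) ≥ bias F · bias F′.

The first inequality follows from d applications of Cauchy–Schwarz. The second is Lovett's theorem that analytic rank is subadditive [Lov19].

### 2.3 Gaussian variables

Let F be a multilinear polynomial of degree at most D in independent variables, each a uniform sign or a standard Gaussian. The hypercontractive inequality (see [MOO10]) states that

(2.6) ‖F‖₄ ≤ 3^{D/2} ‖F‖₂.

For a function F on Gaussian space with Hermite components F_j, set Stab(F) := ∑_j ρ_*^j ‖F_j‖₂². Borell [Bor85] proved that Stab(F) ≤ B(ρ_*) if |F| ≤ 1 and 𝔼F = 0. We need the robust form of this inequality.

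**Theorem 2.7** [MN15] *For each ε > 0 there is ε′ > 0, independent of the dimension, such that the conditions |F| ≤ 1, 𝔼F = 0 and Stab(F) ≥ B(ρ_*) − ε′ imply ‖F_1‖₂² ≥ 2/π − ε.*

Indeed, Mossel and Neeman show that such an F with values ±1 is close to the sign of a linear form. The general case follows by weak approximation, since Stab and F_1 are weakly continuous on bounded sets.

Finally, let Φ be the standard normal distribution function. Esseen's inequality [Fel71, XVI.3] states that, for a random variable Y and for σ² ≥ 1/10 and R > 0,

(2.8) sup_b |Pr(Y ≤ b) − Φ(b/σ)| ≤ ∫_{−R}^{R} |𝔼e^{iξY} − e^{−σ²ξ²/2}| dξ/|ξ| + O(1/R).

## 3 The instances

The construction depends on a large integer L. Asymptotic notation refers to L → ∞, and δ := 2^{−L}.

### 3.1 Polynomials with a prescribed bias

The correlation along the edges has to be exponentially close to ρ_*. The next lemma achieves this with polynomials of very small degree.

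**Lemma 3.1** *For integers d, k ≥ 0 and b ∈ [0, 2^{−k}], there is a polynomial P of degree at most d + 2, in some number of variables, with bias P ≥ 0 and 0 ≤ b − bias P ≤ 2^{−A_d(k)}.*

**Proof.** For d = 0, take a nonzero linear form or a quadratic form of bias 2^{−k−1}.

Assume the statement for d. We may suppose b > 0, and write b = 2^{−j}(1 + β_0) with j ≥ k + 1 and 0 < β_0 ≤ 1. For i = 1,…,j, apply the statement to β_{i−1} to get a polynomial P_i of bias b_i, and define β_i by

1 + β_i = (1 + β_{i−1})/(1 + b_i).

Inductively, 0 ≤ β_i ≤ 2^{−A_d^{(i)}(0)}. Take the P_i in disjoint variables, and let v_1,…,v_j be new variables. Then ∑ v_iP_i has degree at most d + 3 and bias ∏((1 + b_i)/2) = b/(1 + β_j). The error is at most bβ_j ≤ 2^{−A_{d+1}(k)}. □

### 3.2 The nodes

Set

r := 2a(L) + 40, m := L³, m′ := 2^{r+3}Lm,

Γ := 𝔽₂^m, U := 𝔽₂^{m′}, Ω := U × Γ.

Note that r → ∞, and that 2^r ≤ L for large L. Let N be the power of 2 with L² ≤ N < 2L². The first log₂N coordinates of z divide the points p = (u,z) of Ω into N *blocks*.

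We use the operator ∂ on U with d = r + 1, and set β := |Γ|^{−2^{r+2}}.

**Lemma 3.2** *There is a linear map z ↦ Q_z from Γ to the polynomials of degree at most r + 1 on U such that bias ∂Q_z < β^L for all z ≠ 0.*

**Proof.** Choose the map at random. If h_1,…,h_{r+1} are linearly independent, then P ↦ ∂P(h_1,…,h_{r+1}) is a nonzero linear functional. So, for z ≠ 0, the expected bias of ∂Q_z is at most the probability of a dependence, which is at most 2^{r+1−m′}. These biases are nonnegative, and |Γ|2^{r+1−m′} < β^L. □

Let 𝒞₀ be the space of polynomials of degree at most r + 1 on Ω. Let 𝒞₁ be the space of functions whose restriction to each block has degree at most r. Set 𝒞 := 𝒞₀ + 𝒞₁ and

(3.3) V := {x ∈ {−1,1}^Ω | x_{(u,z)} = (−1)^{Q_z(u) + P(u,z)} for some P ∈ 𝒞}.

Then V = −V and log₂|V| = dim 𝒞 ≤ L^{O(r)}.

For y ∈ Γ, define the translate x^y by (x^y)_{(u,z)} := x_{(u,z+y)}. It lies in V, because Q_{z+y} = Q_z + Q_y and Q_y ∈ 𝒞₀. The nodes of our graph G are the orbits [x] of this action. A function on V is *invariant* if it is constant on the orbits.

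### 3.3 The edges

A *random copy* of a polynomial P on an affine space is P∘π, where π is a uniformly random affine map into the domain of P. Its values are pairwise independent. Given an integer t, consider the sum of the following independent functions:

- t random copies of v_1⋯v_{r+1} on Ω;
- for each block, t random copies of v_1⋯v_r on that block, extended by zero.

Let η^{(t)} be the corresponding sign vector. Each of its coordinates has mean

s_t := ((1 − 2^{−r})(1 − 2^{1−r}))^t.

Let t₀ be the least integer with s_{t₀}(1 − 2^{−r/2})² ≤ √ρ_*. Then t₀2^{−r} tends to a positive constant. Since consecutive values of s_t have ratio at least 1 − 3·2^{−r}, there is b ∈ [0, 1/4] with

s_{t₀}(1 − 2^{−r/2}(1 − b))² = √ρ_*.

By Lemma 3.1, some polynomial P of degree at most a(L) + 2 has bias within δ of b. With new variables v_i, the polynomial v_1⋯v_{r/2}P has degree at most r and bias 1 − 2^{−r/2}(1 − bias P). Let η_S be η^{(t₀)} multiplied by the sign vectors of two independent random copies of this polynomial on Ω. Let η_T be the product of two independent copies of η_S. (Products of sign vectors are taken coordinatewise.)

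Both η_S and η_T lie in (−1)^𝒞 and have pairwise independent coordinates. Their coordinates have means s and ρ, respectively, where

(3.4) ρ = s² = ρ_* + O(δ).

We give V the uniform probability measure, and define the symmetric operators

Sf(x) := 𝔼f(xη_S), Tf(x) := 𝔼f(xη_T).

Thus T = S². The weight w of a pair of distinct nodes is the probability that it equals {[x], [−xη_T]}, for x uniform in V.

### 3.4 A feasible matrix

**Proposition 3.5** φ_L(G,w) ≥ (1 + ρ)/2 − δ *for large L.*

**Proof.** Define Z(x) ∈ ℝ^U by Z(x)_u := |Ω|^{−1/2} ∑_z x_{(u,z)}. This vector depends only on [x]. If c(x,x′) denotes the average of x_p x′_p over Ω, then

(3.6) Z(x)^t Z(x′) = ∑_{y∈Γ} c(x, x′^y).

Write xx′ = (−1)^P with P ∈ 𝒞. The part of degree r + 1 of P(·,z) does not depend on z. Hence F(x,x′) := ∂P(·,z) is well defined, and

F(x,x″) = F(x,x′) + F(x′,x″), F(x,x^y) = ∂Q_y.

Call x and x′ *close* if bias F(x,x′) ≥ β. This relation is preserved when both vectors are translated by the same y. If x and x′ are not close, then |c(x,x′)| ≤ |Γ|^{−2} by (2.5).

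Consider any L nodes, and join two of them if they have close representatives. Choose representatives x_1,…,x_L which are close along the edges of a spanning forest of this auxiliary graph. Suppose that x_i is close to x_j^y, where possibly i = j. Then i and j lie in the same tree, so ∂Q_y is a sum of at most L forms of bias at least β. By (2.5) and Lemma 3.2, y = 0. Therefore (3.6) gives

(3.7) |Z(x_i)^t Z(x_j) − c(x_i,x_j)| ≤ 1/|Γ| for all i, j.

Set γ := L²/|Γ|. Let X have unit diagonal and off-diagonal entries (1 − γ)Z(x)^t Z(x′). As (1 − γ)‖Z(x)‖² ≤ 1, we have X ⪰ 0.

By (3.7), each L × L principal submatrix of X has the form (1 − γ)C + γY. Here C = (c(x_i,x_j)), and Y has unit diagonal and off-diagonal entries of modulus at most L^{−2}. The matrix C is an average of cut matrices. The matrix Y is a convex combination of matrices with unit diagonal and at most one pair of nonzero off-diagonal entries, equal to ±1. These also lie in the cut polytope. So X is feasible.

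Finally, c(x, xη_T) has mean ρ and variance at most 1/|Ω|. It is therefore at least 1/2 with probability 1 − O(1/|Ω|). In that case x is close to xη_T, and by Lemma 3.2 to no other translate of xη_T. Thus

Z(x)^t Z(−xη_T) ≤ −c(x, xη_T) + 1/|Γ| < 0.

In particular the two nodes are distinct. The objective value of X is then at least (1 + ρ)/2 − O(γ). □

## 4 Connections with Gaussian space

We compare V with Gaussian space in two ways. The spectra agree up to o(1), and the laws of the invariant linear forms agree up to O(δ).

### 4.1 Eigenvalues

For M ⊆ Ω, consider the monomial x_M := ∏_{p∈M} x_p as a function on V. Two monomials agree up to sign if their sets are congruent modulo 𝒞^⊥, and they are orthogonal otherwise. The *level* of x_M is the least size of a set congruent to M. We write f_j for the component of level j of a function f. Odd functions have only odd levels.

Let D be fixed. Since r → ∞, the monomials of degree at most D are orthonormal for large L, and (2.6) holds on V. By duality,

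(4.1) ‖f_0 + … + f_D‖₂ ≤ 3^{D/2} ‖f‖_{4/3}.

If f is invariant, then the coefficients of f_0,…,f_D are invariant under the translations of Ω by Γ.

The next lemma adapts the spectral estimate of [BGHMRS15] to the sum of two codes.

**Lemma 4.2** *Suppose that t2^{−r} tends to a positive constant. A monomial of level j is an eigenfunction of the operator f ↦ 𝔼f(xη^{(t)}). Its eigenvalue lies in [0,1] and equals s_t^j + o(1), uniformly over all monomials. The same holds for S, with s in place of s_t.*

**Proof.** The eigenvalue of x_M is a product of factors 1 − 2 Pr(∑_{p∈M} W(p) = 1), one for each random copy W. Fix all but one of the affine factors of W. The sum is then linear in the remaining factor, so the probability is 0 or 1/2. Hence each factor of the eigenvalue lies in [0,1].

Fix D. For a copy of v_1⋯v_d and a set of i points, pairwise independence shows that the above probability is i2^{−d} + O(i²4^{−d}). This proves the estimate for j ≤ D.

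Let j > D. Suppose that M is congruent to M₀ modulo 𝒞₀^⊥ and to M₁ modulo 𝒞₁^⊥, with |M₀|, |M₁| ≤ D. Both codes contain RM(r), so M₀ + M₁ ∈ RM(r)^⊥. For large L this forces M₀ = M₁. Then M is congruent to M₀ modulo 𝒞^⊥, a contradiction.

So M is at distance more than D from 𝒞₀^⊥ or from 𝒞₁^⊥. The latter distance is the sum of the distances in the blocks. With probability at least 1/2 the linear parts of the factors of W are independent, and then the support of W is a uniform affine subspace. By Theorem 2.4, the eigenvalue is at most exp(−c₀tD2^{−r−1}). As D is arbitrary, the estimate follows.

The two additional copies in η_S multiply each eigenvalue by a square in [0,1]. This square is 1 − o(1) when j ≤ D. □

### 4.2 Linear forms

For a real vector θ indexed by an affine space over 𝔽₂, set χ(θ) := 𝔼 exp(i∑ θ_p x_p), where x = (−1)^P and P is uniform in RM(r).

**Lemma 4.3** *Suppose that |θ_p| ≤ τ := 2^{−L³/3} for all p, and that v := ∑θ_p² ≤ 2^{3L}. The following holds for large L.*

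*(i) If v ≤ 2^{10}, then |χ(θ) − e^{−v/2}| ≤ 2^{−20L}.*

*(ii) If v ≥ 2^{10}, then |χ(θ)| ≤ 31/32.*

**Proof.** (i) For j ≤ 2L, we compare the j-th moment of ∑θ_p x_p with its value for independent signs. The difference is the sum of θ_{p_1}⋯θ_{p_j} over the tuples with two properties: ∑_h P(p_h) = 0 for all P ∈ RM(r), and some point occurs an odd number of times.

For such a tuple, let H ⊆ 𝔽₂^j consist of the evaluations of the affine functions at p_1,…,p_j, and let k := dim H. Taking P quadratic shows that H ⊆ H^⊥. After reordering the positions, H has a generator matrix (I | R), and RR^t = I. Hence H has two disjoint information sets.

Moreover, j > 2k. Otherwise H = H^⊥, and taking P cubic shows that H is closed under products. Then H contains the evaluation of the indicator of each point, and every multiplicity is even.

Given H, the tuple is determined by its entries on either information set. By Cauchy–Schwarz, the tuples with a given H contribute at most τ^{j−2k}v^k. There are at most 2^{j²} choices of H. So the two moments differ by at most 2^{4L²+10L}τ.

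Now expand both characteristic functions up to order 2L − 1. Each remainder is at most the 2L-th moment divided by (2L)!, and for independent signs this is at most (v/2)^L/L!. Finally, |∏cos θ_p − e^{−v/2}| ≤ vτ². All these errors are o(2^{−20L}).

(ii) We reduce the dimension by repeated hashing, in the spirit of [GKM15]. Let π be an affine map to another space, and set θ′_b := ∑_{π(p)=b} θ_p x_p. The law of x is unchanged under multiplication by (−1)^{P′∘π} with P′ ∈ RM(r). Hence

(4.4) χ(θ) = 𝔼_x χ(θ′).

Choose integers k ≥ 0 and 10 ≤ d < 18 with 2v ≤ 2^{8k+d} < 4v. Call a vector ϑ indexed by 𝔽₂^{10j+d} *j-spread* if the average of sin²(2^j ϑ_p) is at least 1/16. Let μ_j be the supremum of |χ(ϑ)| over all j-spread vectors. We claim that μ_j ≤ 1/2.

For j = 0 the signs are independent. As |cos u| ≤ exp(−(sin²u)/2), we get μ_0 ≤ e^{−32}.

Let ϑ be j-spread with j ≥ 1. The sum of sin²(2^j ϑ_p) over a random affine subspace of dimension 10 has mean at least 64, and its variance is at most its mean. By Chebyshev's inequality, there is a linear subspace for which this sum is at least 32 on at least 15/16 of the cosets. Let π be the quotient map. For each such coset b,

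𝔼 sin²(2^{j−1}ϑ′_b) = (1 − ∏_{p∈b} cos(2^j ϑ_p))/2 ≥ (1 − e^{−16})/2.

The variables ϑ′_b are pairwise independent, and there are at least 2^{10j} of them. By Chebyshev's inequality again, ϑ′ is (j−1)-spread except with probability at most 2^{1−10j}. So (4.4) gives μ_j ≤ μ_{j−1} + 2^{1−10j}, which proves the claim.

Now apply (4.4) to θ, with a random affine map π into 𝔽₂^{10k+d}. For fixed b, set Y := 2^k θ′_b. Then ω := 𝔼Y² = v2^{−8k−d} lies in [1/4, 1/2], and

𝔼Y⁴ ≤ 3ω² + 3·4^k τ²ω ≤ 3ω² + 3ω/4.

Since sin²Y ≥ Y² − Y⁴/3, we obtain 𝔼 sin²Y ≥ ω(3/4 − ω) ≥ 1/8. Hence θ′ is k-spread with probability at least 1/16, and |χ(θ)| ≤ 31/32. □

A *unit form* is an invariant linear form g(x) = ∑g_p x_p with ∑g_p² = 1. Its coefficients do not depend on z. Thus g_p² ≤ 1/|Γ|, and the sum of the g_p² over each block is 1/N.

**Proposition 4.5** *Let (η,ϱ) be (η_S, s) or (η_T, ρ), and set σ := √(1 − ϱ²). Uniformly over the unit forms g,*

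*(i)* sup_b |Pr(g(x) ≤ b) − Φ(b)| = O(δ);

*(ii)* 𝔼_x sup_b |Pr_η(g(xη) ≤ b) − Φ((b − ϱg(x))/σ)| = O(δ).

**Proof.** Suppose that |θ_p| ≤ 2|g_p| for all p, that ‖θ‖² ≥ 1/10, and that |ξ| ≤ 1/δ. We first show that, for x uniform in V,

(4.6) 𝔼 exp(iξ∑θ_p x_p) = exp(−ξ²‖θ‖²/2) + O(δ^{10}).

Condition on the class of x modulo (−1)^{𝒞₁}. The blocks become independent, and Lemma 4.3 applies to each of them, with a parameter v_i ≤ 4ξ²/N. If 4ξ²/N ≤ 2^{10}, part (i) of the lemma gives (4.6). Otherwise, at least N/80 blocks have v_i ≥ ξ²/(20N) ≥ 12. Each of these contributes a factor of modulus at most 31/32. Both main terms in (4.6) are then exponentially small in N ≥ L².

Assertion (i) follows from (4.6) and (2.8) with R = 1/δ. Here and below, the range |ξ| ≤ δ contributes O(δ) to the integral, because the first moments are bounded.

For (ii), set Ψ_x(ξ) := 𝔼_η exp(iξ(g(xη) − ϱg(x))). Let η′ be an independent copy of η. The quantities 𝔼_xΨ_x and 𝔼_x|Ψ_x|² are averages of the left side of (4.6), for

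θ_p = g_p(η_p − ϱ) and θ_p = g_p(η_p − η′_p),

respectively. In these two cases ‖θ‖² has mean σ² and 2σ², where σ² > 0.3. By pairwise independence, its variance is O(1/|Γ|) = O(2^{−L³}). Therefore

𝔼_xΨ_x = e^{−σ²ξ²/2} + O(δ^{10}), 𝔼_x|Ψ_x|² = e^{−σ²ξ²} + O(δ^{10}).

It follows that 𝔼_x|Ψ_x − e^{−σ²ξ²/2}| = O(δ⁵). Apply (2.8) for each x, and average. □

Integrating (i), with Chebyshev's inequality for the tails, gives

(4.7) 𝔼|g| = √(2/π) + O(√δ) for every unit form g.

## 5 Quality of the approximation

The main step is the following form of Borell's inequality.

**Theorem 5.1** *For large L, every odd invariant function f : V → [−1,1] satisfies*

⟨f,Tf⟩ ≤ B(ρ) + δ^{1/4}.

Suppose that there is a counterexample f for infinitely many L. In Sections 5.1 and 5.2 we work along this sequence and derive a contradiction.

### 5.1 Large cuts are close to halfspaces

The proof of the next lemma uses the invariance principle of [MOO10], in the blockwise form of [MZ13, BGHMRS15].

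**Lemma 5.2** ‖f_1‖₂² ≥ 2/π − o(1).

**Proof.** Fix a small ε > 0, and set t := ⌈ε2^r⌉, so that s_t → e^{−3ε}. Fix D with e^{−3εD} ≤ ε, and consider the multilinear polynomial

F := ∑_{j≤D} s_t^j f_j.

By Lemma 4.2, F is within ε + o(1) in L² of the function 𝔼f(xη^{(t)}), which takes values in [−1,1]. Let ζ(u) be the squared distance from u to [−1,1]. Then 𝔼ζ(F(x)) ≤ ε² + o(1).

We show that the same bound holds for independent Gaussian variables. The function ζ is a uniform limit of functions with bounded third derivative, so it suffices to compare the expectations of such a function. Condition as in the proof of (4.6), and replace the blocks by Gaussian blocks one at a time.

Let F^{(i)} be the sum of the terms of F which meet block i. The translations permute the blocks transitively, so ‖F^{(i)}‖₂² ≤ D/N. Given the other blocks, the first two moments of F^{(i)} are unchanged by the replacement. By Taylor's formula and (2.6), each replacement costs O(N^{−3/2}). The total cost is o(1).

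Now view F on Gaussian space, and truncate it to [−1,1]. The truncation is odd and is within ε + o(1) of F in L². Moreover, Lemma 4.2 gives

Stab(F) = ∑_{j≤D} ρ_*^j s_t^{2j} ‖f_j‖₂² ≥ ⟨f,Tf⟩ − O(ε) − o(1) ≥ B(ρ_*) − O(ε) − o(1).

Apply Theorem 2.7 to the truncation, and let ε tend to 0. □

### 5.2 Cuts close to a halfspace

Write f_1 = ‖f_1‖₂ g, where g is a unit form. With the convention sign 0 = 0, set

h := sign g, q := f − h,

ψ(u) := 2Φ(ρu/√(1−ρ²)) − 1, Λ := 𝔼|ψ(g)q|.

The function q is odd, |q| ≤ 2, and gq ≤ 0 everywhere. By Lemma 5.2 and (4.7), 𝔼|gq| = 𝔼|g| − ‖f_1‖₂ = o(1). Hence Λ = o(1).

Proposition 4.5 gives ‖Th − ψ(g)‖₁ = O(δ), and then ⟨h,Th⟩ = B(ρ) + O(δ). Consequently,

(5.3) ⟨f,Tf⟩ = B(ρ) − 2Λ + ⟨q,Tq⟩ + O(δ).

We have to show that the loss 2Λ outweighs the gain ⟨q,Tq⟩.

The pair (x, x′) := (x, xη_S) is exchangeable. Charging each pair to an endpoint where |g| is largest, and using Proposition 4.5(ii), we get

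(5.4) ⟨q,Tq⟩ ≤ ⟨q,Sq⟩ ≤ 4𝔼[ |q(x)| · Pr(|g(x′)| ≤ |g(x)| given x) ] = O(Λ + δ).

Since f is a counterexample, (5.3) and (5.4) show that δ^{1/4} = O(Λ). Thus √δ = o(Λ). We now sharpen both inequalities in (5.4).

**Lemma 5.5** ⟨q,Sq⟩ ≤ (2√(1+ρ)/ρ + o(1))Λ.

**Proof.** Fix u > 0, and write q = q′ + q″, where q′ is the restriction of q to the set {|g| ≤ u}. Then ‖q″‖₁ = O(Λ). Hence ‖q″‖₂² = O(Λ) and ‖q″‖²_{4/3} = O(Λ^{3/2}). For each fixed D, Lemma 4.2 and (4.1) give

⟨q″,Sq″⟩ ≤ O(3^D Λ^{3/2}) + (s^D + o(1)) O(Λ).

So ⟨q″,Sq″⟩ = o(Λ). As S ⪰ 0, Cauchy–Schwarz and (5.4) yield ⟨q,Sq⟩ = ⟨q′,Sq′⟩ + o(Λ).

If q′(x)q′(x′) > 0, then g(x)g(x′) ≥ 0. We charge as in (5.4), but now g(x′) must lie between 0 and g(x). Since 1 − s² = 1 − ρ, Proposition 4.5(ii) gives

⟨q′,Sq′⟩ ≤ 4𝔼|gq′| / √(2π(1−ρ)) + O(δ).

By concavity of ψ on [0,∞), we have 𝔼|gq′| ≤ Λu/ψ(u). Now let u tend to 0, and use ψ′(0) = 2ρ/√(2π(1−ρ²)). □

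The function q has almost no linear part, and it lives near the hyperplane g = 0. We show that this prevents it from being concentrated on level 3.

**Lemma 5.6** ⟨q,Tq⟩ ≤ κ⟨q,Sq⟩ + o(Λ), *where* κ := ρ^{3/2}(2+ρ²)/(2+ρ).

**Proof.** Set y := q/√Λ. By (5.4) and Lemma 4.2, the norms of y_3 and y_5 are bounded.

We have |g| = O(|ψ(g)|(1 + |g|)) and ‖g‖₁₂ = O(1). Hölder's inequality gives

‖gq‖_{4/3} = O(‖ψ(g)q‖_{3/2}) = O(Λ^{2/3}).

By (4.1), the components of gy of level at most 4 tend to 0 in L². In particular, ⟨y,g⟩ → 0.

The form h_1 is invariant, so ‖h_1‖₂ ≤ √(2/π) + O(√δ) by (4.7). Also ⟨h,g⟩ = 𝔼|g|. Therefore the part of h_1 orthogonal to g has squared norm O(√δ) = o(Λ). Since f_1 is parallel to g, we conclude that y_1 → 0.

On polynomials of bounded degree, multiplication by g equals J + J*, where

Jx_M := ∑_{p∉M} g_p x_{M∪{p}}, J*x_M = ∑_{p∈M} g_p x_{M∖{p}}.

These operators are bounded in bounded degree. A direct computation gives

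(J*J − JJ*)x_M = (1 − 2∑_{p∈M} g_p²)x_M = (1 − o(1))x_M.

Levels 2 and 4 of gy show that J*y_3 → 0 and Jy_3 + J*y_5 → 0. The commutation relation then gives

J*Jy_3 = y_3 + o(1), ‖Jy_3‖² = ‖y_3‖² + o(1), ‖J²y_3‖² = 2‖y_3‖² + o(1).

Hence

‖y_3‖² = −⟨y_5, J²y_3⟩ + o(1) ≤ ‖y_5‖² + ‖J²y_3‖²/4 + o(1),

that is,

(5.7) ‖y_5‖² ≥ ‖y_3‖²/2 − o(1).

Observe that κ = (2s⁶ + s^{10})/(2s³ + s⁵) lies between s⁵ and s³. Expand ⟨y, (S² − κS)y⟩ in monomials. By Lemma 4.2, the eigenvalues of S on the levels j ≥ 7 lie in [0,κ], so these levels contribute at most 0. Level 1 contributes o(1). Levels 3 and 5 contribute

s³(s³ − κ)‖y_3‖² − s⁵(κ − s⁵)‖y_5‖² + o(1).

By (5.7) and the value of κ, this is at most o(1). □

**Proof of Theorem 5.1.** For large L we have 0.689 < ρ < 0.69. So

κ√(1+ρ)/ρ = √(ρ(1+ρ)) (2+ρ²)/(2+ρ) < 1.08 · 2.4761/2.689 < 0.995.

Lemmas 5.5 and 5.6 give ⟨q,Tq⟩ ≤ (1.99 + o(1))Λ. By (5.3), ⟨f,Tf⟩ ≤ B(ρ) + O(δ), which is a contradiction. □

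### 5.3 The worst case ratio

**Proof of Theorem 1.1.** A cut of G is given by an invariant function from V to {−1,1}. Let f and f′ be its odd and even parts. The weight of the cut is

(1 + ⟨f,Tf⟩ − ⟨f′,Tf′⟩)/2.

As T ⪰ 0, Theorem 5.1 gives mc(G,w) ≤ (1 + B(ρ) + δ^{1/4})/2. Together with Proposition 3.5 and (3.4), this yields

mc(G,w)/φ_L(G,w) ≤ α + O(2^{−L/4}).

The graph has at most exp(L^{Ca(L)}) nodes, for an absolute constant C.

Given n, take L := ⌊(log n)^{1/(Ca(n))}⌋. Then L → ∞ and a(L) ≤ a(n), so G has at most n nodes. Add isolated nodes, and extend the feasible matrix by an identity block. Since φ_k ≥ φ_L for k ≤ L, the theorem follows with c := 1/(2C). □

**Remark 5.8** The order of ε_3(n) is still open, and Table 1 leaves room for a gain of the form n^{−Θ(1)}. The function a(n) in Theorem 1.1 comes from the approximation of ρ_* in Lemma 3.1. Some growth of the degree is unavoidable in that lemma, since only dyadic rationals are limits of biases of polynomials of bounded degree [Lov10]. □

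**Remark 5.9** Theorem 1.1 limits every rounding procedure whose guarantee is measured against φ_k for k ≤ ℓ. It concerns inequalities in the entries of X. We do not claim that our matrices extend to solutions of the Sherali–Adams or Lasserre hierarchies. □

## References

[BGHMRS15] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *SIAM Journal on Computing* 44, 2015.

[BKSSZ10] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman. Optimal testing of Reed–Muller codes. *Proceedings of FOCS*, 2010.

[Bor85] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70, 1985.

[B+26] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216, 2026.

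[CGL26] H.-C. Chang, S. Ghoshal and E. Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.

[CMM06] E. Chlamtac, K. Makarychev and Y. Makarychev. How to play unique games using embeddings. *Proceedings of FOCS*, 2006.

[FS02] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures and Algorithms* 20, 2002.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

[GW95] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1995.

[GKM15] P. Gopalan, D. Kane and R. Meka. Pseudorandomness via the discrete Fourier transform. *Proceedings of FOCS*, 2015.

[HMM08] H. Hatami, A. Magen and E. Markakis. Integrality gaps of semidefinite programs for vertex cover and relations to ℓ₁ embeddability of negative type metrics. *SIAM Journal on Discrete Mathematics* 23, 2008.

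[HK23] J.-T. Hsieh and P.K. Kothari. Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm. *Proceedings of ICALP*, 2023.

[Kar09] G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Transactions on Algorithms* 5, 2009.

[KN06] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen* 334, 2006.

[KS09] S. Khot and R. Saket. SDP integrality gaps with local ℓ₁-embeddability. *Proceedings of FOCS*, 2009.

[KV15] S. Khot and N.K. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into ℓ₁. *Journal of the ACM* 62, 2015.

[LPR97] M. Laurent, S. Poljak and F. Rendl. Connections between semidefinite relaxations of the max-cut and stable set problems. *Mathematical Programming* 77, 1997.

[Lov10] S. Lovett. Holes in generalized Reed–Muller codes. *IEEE Transactions on Information Theory* 56, 2010.

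[Lov19] S. Lovett. The analytic rank of tensors and its applications. *Discrete Analysis*, 2019.

[MZ13] R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing* 42, 2013.

[MN15] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *Journal of the European Mathematical Society* 17, 2015.

[MOO10] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 2010.

[RS09] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. *Proceedings of FOCS*, 2009.
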